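# VarGrad Determines the Saliency Map up to a Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

VarGrad explains a prediction by the variance of the input gradient under Gaussian noise. Its expansion in the noise level contains only derivatives of order two and higher, so it has been described as independent of the gradient. We determine exactly what VarGrad retains about a model. First, two Lipschitz score functions have the same VarGrad over a range of noise levels if and only if they differ by an affine term and by the sign of one of two summands that depend on orthogonal variables. The sum of the map over all pixels already forces this. For bounded scores, VarGrad therefore determines the saliency map up to one fixed reflection. Second, for a logit of any ReLU network, a single noise level gives the same characterization against every Lipschitz competitor.

## 1. Introduction

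An explanation can report only what it retains about the model. For the saliency map (Simonyan et al., 2013) and SmoothGrad (Smilkov et al., 2017), this is easy to describe. Both are linear in the score function, and each determines it up to a constant. VarGrad (Adebayo et al., 2018a) is quadratic, and it discards the mean gradient. Yet it was one of only two methods that clearly beat a random ranking of pixels in the benchmark of Hooker et al. (2019).

Seo et al. (2018) asked how VarGrad is related to the saliency map. They expanded it in the noise level and found that the first derivative of the score cancels. They concluded that VarGrad is independent of the gradient and unrelated to the saliency map.

That cancellation shows that VarGrad cannot see a linear term. It does not show what else is lost. A variance could conceivably forget the sign of the gradient separately in each region, or at each frequency. Then very different models would share all their explanations.

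We prove that the loss is finite once affine terms are removed, and we describe it completely. Our contributions are the following.

- We characterize all pairs of scores with the same VarGrad over a range of noise levels. We assume only that the gradients grow sublinearly. The result fails for linear growth.
- For bounded scores, which are the setting of Seo et al., VarGrad determines the saliency map up to a reflection. For a softmax output of a ReLU network, only a global sign is lost.
- For real-analytic Lipschitz scores, the formal series of higher-order derivatives carries the same information. Within a standard architecture with $p$ weights, so do $2p+1$ numbers.
- For piecewise affine scores, and for piecewise smooth scores with enough kinks, any single noise level suffices.

## 2. Notation

A score function is a map $f:\mathbb R^d\to\mathbb R$, such as a logit or a class probability. We call $f$ *admissible* if it is locally Lipschitz and $|\nabla f(x)|=o(|x|)$ as $|x|\to\infty$. Every Lipschitz function is admissible. Gradients exist almost everywhere, and higher derivatives are taken as distributions.

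Let $Z$ be a standard Gaussian vector, and put
$$P_tu(x)=\mathbb E\,u(x+\sqrt t\,Z).$$
We write $x_E$ for the orthogonal projection of $x$ onto a subspace $E$.

Two scores $f,h$ are *twins* if there are a subspace $E$, functions $A,B$ and an affine function $\ell$ such that
$$f(x)=A(x_E)+B(x_{E^\perp}),\qquad h(x)=A(x_E)-B(x_{E^\perp})+\ell(x).\tag{1}$$
The choices $E=\mathbb R^d$ and $E=\{0\}$ give $h=\pm f$ up to an affine term. The subspace need not be aligned with the pixels. For example, $|x_1+x_2|+|x_1-x_2|$ and $|x_1+x_2|-|x_1-x_2|$ are twins.

A continuous $f$ is *piecewise smooth* if finitely many hyperplanes cut $\mathbb R^d$ into open cells $R$, on each of which $f$ agrees with some $f_R\in C^\infty(\mathbb R^d)$ with bounded first and second derivatives. Consider a point lying on exactly one of the hyperplanes. If the two one-sided limits of $\nabla f$ differ there, a unit normal of that hyperplane is called a *kink normal* of $f$.

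## 3. Related Works

### 3.1 Previous Works on What Explanations Reveal

**Theory of noise-adding methods.** The closest work is Seo et al. (2018). Later analyses relate SmoothGrad to local linear regression (Agarwal et al., 2021) and treat noise-adding methods as frequency filters (Mehrpanah et al., 2024). A recent survey presents VarGrad as a measure of local gradient instability (Sarpong and Commey, 2026). We know of no earlier description of the models that share a VarGrad.

**Sensitivity to the model.** Adebayo et al. (2018b) test experimentally whether explanations change when the weights do. Milli et al. (2019) prove that gradient and value queries reconstruct a two-layer ReLU network with linearly independent weight vectors. Our results concern uniqueness and give no algorithm, but they use only variances and allow any depth. The count $2p+1$ follows the dimension argument of Sontag (2002); see also Amir et al. (2023).

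**Uniqueness from quadratic data.** Factoring a difference of squares is standard in real phase retrieval (see Grohs et al., 2020). Here that step leaves a vanishing covariance instead of a vanishing product. The resulting question resembles the unlinking problem of Kagan, Linnik and Rao (1973), which concerns independent polynomials under one fixed Gaussian law. We assume only zero correlation, but under a family of laws.

Our main tools are the Titchmarsh–Lions theorem of supports and Hardy's uncertainty principle. Lemma 2 uses the convex function of Asplund (1969). It is close in spirit to the determination of convex functions by their gradient norms (Boulmezaoud et al., 2018).

### 3.2 Brief Review of the Methods

**Saliency map.** This is $\nabla f(x)$.

**SmoothGrad and SmoothGrad-Squared.** At noise level $\sigma>0$, their $i$-th entries are $P_{\sigma^2}(\partial_if)(x)$ and $P_{\sigma^2}\big((\partial_if)^2\big)(x)$.

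**VarGrad.** The VarGrad map $V_f$ and its total $T_f$ are
$$V_f(x,\sigma)_i=\operatorname{Var}\big[\partial_if(x+\sigma Z)\big],\qquad T_f(x,\sigma)=\sum_{i=1}^dV_f(x,\sigma)_i.$$
The usual estimate from $n$ samples has mean $(1-1/n)V_f$. So for every $n\ge2$, two scores whose estimates have the same distribution have the same $V_f$.

## 4. Rethinking VarGrad with Fourier Analysis

### 4.1 Motivation

We address three questions.

- Which score functions have the same VarGrad?
- How much of the saliency map survives in it?
- Does the answer change when only one noise level is used?

Put $F=(f+h)/2$ and $G=(f-h)/2$. Then
$$V_f(x,\sigma)_i-V_h(x,\sigma)_i=4\operatorname{Cov}\big[\partial_iF(x+\sigma Z),\,\partial_iG(x+\sigma Z)\big].\tag{2}$$

Taylor coefficients alone cannot force (1). The scores
$$f=x_1^2-x_2^2,\qquad h=2x_1x_2\tag{3}$$
both have VarGrad $(4\sigma^2,4\sigma^2)$ at every input. They are not twins, because $F$ and $G$ both have invertible Hessians. A proof must therefore use the behavior of the scores at infinity.

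The Fourier transform suggests the answer. Two waves with frequencies $\xi$ and $\eta$ are uncorrelated at all inputs and noise levels exactly when $\xi\cdot\eta=0$. The difficulty is that a general score contains a continuum of frequencies, whose contributions could cancel. We show that for almost every point $z$, the frequencies of $F$ and $G$ nearest to $z$ make a contribution that nothing else can cancel. A convexity argument then passes from these pairs to all pairs.

### 4.2 VarGrad Determines the Gradient

**Theorem 1.** *For admissible $f$ and $h$, the following are equivalent.*

*(a) $T_f=T_h$ on $O\times\Sigma$, for some nonempty open $O\subset\mathbb R^d$ and some $\Sigma\subset(0,\infty)$ with an accumulation point in $(0,\infty)$.*

*(b) $V_f(x,\sigma)=V_h(x,\sigma)$ for all $x$ and $\sigma$.*

*(c) $f$ and $h$ are twins.*

*Up to affine terms, a given $f$ has at most $2^d$ twins.*

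The scores $\sum_i\pm\tanh x_i$ attain the bound $2^d$. Example (3) shows that $o(|x|)$ cannot be replaced by $O(|x|)$ in the definition of admissibility.

**Corollary 1.1 (bounded scores).** *Let $f,h$ be bounded and admissible, and suppose (a) holds. Then $\nabla h=Q\nabla f$ almost everywhere, for one symmetric orthogonal matrix $Q$. If moreover $f$ is a softmax output of continuous piecewise affine logits, then $h-f$ or $h+f$ is constant.*

For a real-analytic Lipschitz score, $T_f(x,\sigma)$ has an asymptotic series in $\sigma^2$ as $\sigma\to0$. Its coefficients are quadratic in the derivatives of $f$ of order at least two. This is the expansion considered by Seo et al., summed over pixels. We do not assume that it converges.

**Corollary 1.2 (the series).** *Let $f,h$ be real-analytic and Lipschitz. If $T_f(x,\cdot)$ and $T_h(x,\cdot)$ have the same asymptotic series for every $x$ in a nonempty open set, then $f$ and $h$ are twins.*

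**Corollary 1.3 (finitely many numbers).** *Let $f_\theta$, $\theta\in\mathbb R^p$, be the scores of a finite feed-forward architecture with weights and biases $\theta$. Assume either that all nonlinearities are continuous and piecewise affine, apart from an optional final softmax, or that all are $C^2$ with bounded first and second derivatives. Then almost every choice of $2p+1$ pairs $(x_j,\sigma_j)$ has the following property. For all $\theta,\theta'$, if $T_{f_\theta}$ and $T_{f_{\theta'}}$ agree at these pairs, then $f_\theta$ and $f_{\theta'}$ are twins.*

*Proof.* See Appendix C. ∎

### 4.3 One Noise Level Suffices for ReLU Networks

**Theorem 2.** *Let $f$ be piecewise smooth, and assume*

*(K) $\ \partial_cf$ is constant for every vector $c$ orthogonal to all kink normals of $f$.*

*Let $h$ be any Lipschitz function and fix any $\sigma>0$. Then $V_f(\cdot,\sigma)=V_h(\cdot,\sigma)$ on a nonempty open set if and only if $f$ and $h$ are twins.*

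*Condition (K) holds for every continuous piecewise affine $f$, and hence for every logit of every finite ReLU network.*

*Proof.* See Appendix D. ∎

A softmax output of a ReLU network is piecewise smooth. It satisfies (K) whenever its kink normals span the row space of the first weight matrix. This happens, for instance, if every first-layer neuron causes a kink in the output somewhere.

## 5. Discussions

### 5.1 Observations on the Theorems

**In what sense VarGrad ignores the gradient.** Adding a linear function changes $\nabla f(x)$ arbitrarily and leaves VarGrad unchanged. This is the independence found by Seo et al. Theorem 1 shows that these $d$ numbers, together with at most $d$ signs, are all that is lost from the entire gradient field. A bounded score cannot absorb a linear term, so there only the signs remain.

**Sensitivity to the model.** If two admissible scores are not twins, $T_f-T_h$ is a nonzero real-analytic function. Their VarGrad maps therefore differ at almost every pair $(x,\sigma)$.

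**A statement about Gaussian vectors.** Lemmas 1 and 3 also give the following. Two bounded real measurable functions are uncorrelated under every law $\mathcal N(x,\sigma^2I)$ if and only if, up to null sets, they depend on the projections onto two orthogonal subspaces.

### 5.2 Comparison with Previous Discussions

Table 1 lists what each method retains. The first three rows follow from the injectivity of $P_t$.

*Table 1. Lipschitz scores $h$ with the same explanation as $f$ at all inputs and noise levels.*

| Method | Condition on $h$ | Number of such $h$, up to affine terms |
|---|---|---|
| Saliency map | $h-f$ is constant | $1$ |
| SmoothGrad | $h-f$ is constant | $1$ |
| SmoothGrad-Squared | $(\partial_ih)^2=(\partial_if)^2$ for all $i$ | can be uncountable |
| VarGrad | $h$ is a twin of $f$ | at most $2^d$ |
| Total of VarGrad | $h$ is a twin of $f$ | at most $2^d$ |

**Squaring and centering.** Hooker et al. (2019) found that SmoothGrad-Squared and VarGrad perform similarly. Their ambiguities are nevertheless very different. In one dimension, all zigzag functions with slopes $\pm1$ have the same SmoothGrad-Squared. Subtracting the squared mean restores the relative signs of the slopes.

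**Higher-order derivatives.** Seo et al. conjectured a connection between higher-order derivatives and reasonable attributions. The conjecture is informal, but Corollary 1.1 gives one precise connection. For a softmax output of a ReLU network, VarGrad determines, among bounded admissible scores and up to one sign, every attribution that is linear in the gradient field. This includes Gradient∗Input, Integrated Gradients and SmoothGrad.

### 5.3 Limits of the Results

The theorems concern exact values, and there is no uniform stability at noise levels bounded away from zero. The saliency maps of $\sin(\lambda x)/\lambda$ and $\cos(\lambda x)/\lambda$ differ by order one, even up to sign. Their VarGrad maps differ by at most $e^{-\lambda^2\sigma^2}$.

We also do not know whether one prescribed noise level suffices for every Lipschitz score, for example for every tanh network. For two such scores that are not twins, Theorem 1 shows only that the noise levels at which their maps coincide have no accumulation point in $(0,\infty)$.

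## 6. Conclusions

Over a range of noise levels, VarGrad loses an affine term and the signs of orthogonally separated summands, and nothing else. For ReLU logits the same holds at each single noise level. Although the gradient appears in no term of its series, VarGrad determines the saliency map of a bounded score up to a reflection.

# Appendix

## A. Notation Table

| Symbol | Meaning |
|---|---|
| $\hat u$ | Fourier transform, normalized so that $P_tu(x)=\langle\hat u,\,e^{ix\cdot\xi-t\lvert\xi\rvert^2/2}\rangle$ |
| $\operatorname{spec}u$ | Support of $\hat u$; symmetric about $0$ when $u$ is real |
| $S\perp S'$ | $\xi\cdot\eta=0$ for all $\xi\in S$ and $\eta\in S'$ |
| $L$ | Heat operator $\partial_t-\frac12\Delta_x$ |
| $\partial_b$ | Derivative along the vector $b$ |
| $\Phi_*\alpha$ | Push-forward of a distribution: $\langle\Phi_*\alpha,\chi\rangle=\langle\alpha,\chi\circ\Phi\rangle$ |
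| $\gamma$ | Standard Gaussian density on $\mathbb R$ |
| $\operatorname{ch}$ | Convex hull |

## B. Lemmata

We use two classical theorems.

**Theorem of supports** (Titchmarsh–Lions; Hörmander, 1990, Theorem 4.3.3). *For compactly supported distributions $\mu,\nu$ on $\mathbb R^n$,*
$$\operatorname{ch}\operatorname{supp}(\mu*\nu)=\operatorname{ch}\operatorname{supp}\mu+\operatorname{ch}\operatorname{supp}\nu.$$

**Hardy's theorem** (Hardy, 1933). *Let $q$ be measurable on $\mathbb R$. Suppose that, for some $C$ and $m$ and all real $r,y$,*
$$|q(r)|\le C(1+|r|)^me^{-r^2/2},\qquad\Big|\int q(r)e^{iry}\,dr\Big|\le C(1+|y|)^me^{-y^2/2}.$$
*Then $q(r)e^{r^2/2}$ agrees almost everywhere with a polynomial.*

**Lemma 1.** *Let $u$ be measurable and bounded in modulus by a polynomial.*

*(i) $P_tu(x)$ extends holomorphically to $x\in\mathbb C^d$, $\operatorname{Re}t>0$, and $LP_tu=0$. On tempered distributions, $P_t$ is injective and commutes with derivatives.*

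*(ii) Suppose $u(x)=o(|x|)$. If $\partial_b^mu=0$ for some $m\ge1$, or if $\operatorname{spec}u\subset b^\perp$, then $\partial_bu=0$.*

*Proof.* Part (i) follows by differentiating the Gaussian kernel under the integral, and from the fact that $P_t$ multiplies $\hat u$ by a nowhere vanishing Gaussian.

For (ii), suppose $\partial_b^mu=0$. On each line with direction $b$, the function $P_1u$ is a polynomial of sublinear growth, hence constant. So $P_1\partial_bu=0$, and $\partial_bu=0$.

Suppose instead that $\operatorname{spec}u\subset b^\perp$. The tempered distribution $\hat u$ has some finite order $k$. All derivatives of $(b\cdot\xi)^{k+1}$ of order at most $k$ vanish on its support. Hence $(b\cdot\xi)^{k+1}\hat u=0$ (Hörmander, 1990, Theorem 2.3.3), and the first case applies. ∎

**Lemma 2.** *Let $S,S'\subset\mathbb R^d$ be closed sets containing $0$, with $S=-S$. Suppose that $\xi\cdot\eta=0$ whenever some $z\in\mathbb R^d$ has $\xi$ as its unique nearest point in $S$ and $\eta$ as its unique nearest point in $S'$. Then $S\perp S'$.*

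*Proof.* Define
$$\varphi(z)=\max_{\xi\in S}\big(z\cdot\xi-\tfrac12|\xi|^2\big),\qquad\psi(z)=\max_{\eta\in S'}\big(z\cdot\eta-\tfrac12|\eta|^2\big).$$
These functions are finite, convex and nonnegative, and they vanish at $0$. The maximizers are exactly the nearest points to $z$, and each maximizer is a subgradient. At a point of differentiability, the nearest point is therefore unique and equals the gradient. So $\nabla\varphi\cdot\nabla\psi=0$ almost everywhere.

Let $E=\operatorname{span}S$, which we may assume is nonzero. For $y\in E^\perp$, let $\varphi_y,\psi_y$ be the restrictions to $y+E$. Since $\nabla\varphi\in E$, Fubini's theorem shows that for almost every $y$,
$$\nabla\varphi_y\cdot\nabla\psi_y=0\quad\text{almost everywhere on }y+E.$$

Fix such a $y$. The set $S$ contains a basis of $E$ together with its negatives, so $\varphi_y$ tends to $+\infty$ at infinity. Thus $\chi_M=\max(M-\varphi_y,0)$ is nonnegative, Lipschitz and compactly supported. By convexity, $\Delta\psi_y$ is a nonnegative Radon measure on $y+E$. Integration by parts, justified by mollifying $\chi_M$, gives
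$$\int\chi_M\,d(\Delta\psi_y)=\int_{\{\varphi_y<M\}}\nabla\varphi_y\cdot\nabla\psi_y=0.$$
Since $M$ is arbitrary, $\Delta\psi_y=0$. A nonnegative harmonic function on a Euclidean space is constant, so $\psi_y$ is constant.

By continuity of $\psi$, this holds for every $y$. In particular $\psi=0$ on $E$. For $\eta\in S'$ we obtain $z\cdot\eta\le\frac12|\eta|^2$ for all $z\in E$, which forces $\eta\perp E$. ∎

**Lemma 3.** *Let $F,G$ be real, measurable and bounded in modulus by a polynomial. If $L^2(P_tF\cdot P_tG)=0$ on $\mathbb R^d\times(0,\infty)$, then $\operatorname{spec}F\perp\operatorname{spec}G$.*

*Proof.* Adding constants to $F$ and $G$ preserves the hypothesis and changes the spectra only at $0$. So we may assume that $S=\operatorname{spec}F$ and $S'=\operatorname{spec}G$ both contain $0$. It remains to verify the orthogonality hypothesis of Lemma 2.

*Step 1: lifting to a paraboloid.* Define
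$$\iota(\xi)=\big(\xi,\tfrac12|\xi|^2\big),\qquad\Pi=\iota(\mathbb R^d),\qquad\Phi(\xi,\eta)=\iota(\xi)+\iota(\eta).$$
Let $\alpha=e^{-|\xi|^2/2}\hat F$ and $\beta=e^{-|\eta|^2/2}\hat G$. Their supports are $S$ and $S'$.

The map $\Phi$ is polynomial, and its last coordinate is $(|\xi|^2+|\eta|^2)/2$. So $\Phi$ is proper, and composition with $\Phi$ maps Schwartz functions continuously to Schwartz functions. Hence
$$\kappa=\Phi_*(\alpha\otimes\beta)$$
is a tempered distribution in the variables $(\omega,\tau)\in\mathbb R^d\times\mathbb R$.

Take a Schwartz function $\rho$ and put $\chi(\omega,\tau)=\int\rho(x,s)e^{i(x\cdot\omega+s\tau)}\,dx\,ds$. Then
$$\langle\kappa,\chi\rangle=\int\rho(x,s)\,W(x,s)\,dx\,ds,\qquad W(x,s)=P_{1-is}F(x)\,P_{1-is}G(x).$$
The integral and the pairing can be exchanged because every Schwartz seminorm of $\xi\mapsto e^{ix\cdot\xi-(1-is)|\xi|^2/2}$ grows at most polynomially in $(x,s)$. Thus $W$ is the inverse Fourier transform of $\kappa$.

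By Lemma 1(i), the hypothesis extends to $\operatorname{Re}t>0$. On the line $t=1-is$ it reads $(i\partial_s-\frac12\Delta_x)^2W=0$. Therefore $(\frac12|\omega|^2-\tau)^2\kappa=0$, and
$$\operatorname{supp}\kappa\subset\Pi.\tag{4}$$

*Step 2: nearest frequencies cannot cancel.* Let $z$ have unique nearest points $\xi_0\in S$ and $\eta_0\in S'$. The linear function $\Lambda(\omega,\tau)=\tau-z\cdot\omega$ satisfies
$$\Lambda(\iota(\xi))=\tfrac12|\xi-z|^2-\tfrac12|z|^2.$$
So its unique minimizers on $\iota(S)$ and $\iota(S')$ are $\iota(\xi_0)$ and $\iota(\eta_0)$. Put $w_0=\Phi(\xi_0,\eta_0)$.

Take a smooth compactly supported cutoff equal to $1$ on an open ball that is centered at $z$ and contains $\xi_0$ and $\eta_0$. Let $\alpha_1,\beta_1$ be its products with $\alpha,\beta$. Put $\alpha_2=\alpha-\alpha_1$ and $\beta_2=\beta-\beta_1$.

The distributions $\mu=\iota_*\alpha_1$ and $\nu=\iota_*\beta_1$ have compact supports $\iota(\operatorname{supp}\alpha_1)$ and $\iota(\operatorname{supp}\beta_1)$, because $\iota$ is a smooth closed embedding. These supports contain $\iota(\xi_0)$ and $\iota(\eta_0)$. Also $\Phi_*(\alpha_1\otimes\beta_1)=\mu*\nu$.

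By the theorem of supports, the minimum of $\Lambda$ on $\operatorname{supp}(\mu*\nu)$ equals $\Lambda(w_0)$. Since $\operatorname{supp}(\mu*\nu)\subset\operatorname{supp}\mu+\operatorname{supp}\nu$, this minimum can be attained only at $w_0$. Hence $w_0\in\operatorname{supp}(\mu*\nu)$.

The supports of $\alpha_2$ and $\beta_2$ avoid the ball. So the other three terms $\Phi_*(\alpha_j\otimes\beta_k)$ of $\kappa$ are supported in $\{\Lambda\ge\Lambda(w_0)+\delta\}$ for some $\delta>0$. It follows that $\kappa=\mu*\nu$ near $w_0$, and $w_0\in\operatorname{supp}\kappa$.

Now (4) gives $|\xi_0|^2+|\eta_0|^2=|\xi_0+\eta_0|^2$, that is, $\xi_0\cdot\eta_0=0$. Lemma 2 completes the proof. ∎

**Lemma 4.** *Let $k,\tilde k,w$ be bounded real measurable functions on $\mathbb R$. Suppose $k$ has nonzero jumps $J_1,\dots,J_n$ at $r_1<\dots<r_n$, with $n\ge1$, and is Lipschitz on each complementary interval. If*
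$$(P_1k)^2-(P_1\tilde k)^2=P_1w\quad\text{on }\mathbb R,$$
*then $k+\tilde k$ or $k-\tilde k$ is almost everywhere constant.*

*Proof.* Choose $s$ so large that
$$|J_n|\gamma(r_n-s)>\sum_{j<n}|J_j|\gamma(r_j-s).$$
For bounded $u$ and real $y$, put
$$I_u(y)=\int u(s+r)\gamma(r)e^{iry}\,dr=e^{-y^2/2}P_1u(s+iy).$$
The hypothesis extends to complex arguments. Therefore
$$|I_{k+\tilde k}(y)|\,|I_{k-\tilde k}(y)|=e^{-y^2/2}|I_w(y)|\le\|w\|_\infty e^{-y^2/2}.\tag{5}$$

The derivative of $r\mapsto k(s+r)\gamma(r)$ is an integrable function plus point masses at the jumps. By the Riemann–Lebesgue lemma,
$$-iy\,I_k(y)=\sum_jJ_j\gamma(r_j-s)e^{i(r_j-s)y}+o(1)\qquad(y\to\infty).$$
By the choice of $s$, there is $\delta>0$ with $|I_k(y)|\ge\delta/y$ for all large $y$.

Since $I_{k+\tilde k}+I_{k-\tilde k}=2I_k$, the larger factor in (5) is at least $\delta/y$. The smaller is then at most $Cye^{-y^2/2}$. For large $y$ the two factors are thus never equal. By continuity, the same factor is the smaller one for all large $y$. Call it $|I_u|$, where $u=k+\tilde k$ or $u=k-\tilde k$.

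As $u$ is real, $|I_u(-y)|=|I_u(y)|$. Hence $|I_u(y)|\le C'(1+|y|)e^{-y^2/2}$ on all of $\mathbb R$. Hardy's theorem, applied to $u(s+r)\gamma(r)$, shows that $u$ is a polynomial. It is bounded, so it is constant. ∎

**Lemma 5.** *Let $f$ be piecewise smooth, and let $a$ be a kink normal of $f$.*

*(i) If $m\in\{2,3\}$ and none of $b_1,\dots,b_m$ is orthogonal to $a$, then $\partial_{b_1}\cdots\partial_{b_m}f\ne0$.*

*(ii) Suppose $a_i\neq0$, and let $Z'$ be a standard Gaussian vector in $a^\perp$. For all $x'$ in a nonempty relatively open subset of $a^\perp$, the function*
$$k(r)=\mathbb E\,\partial_if(ra+x'+Z')$$
*satisfies the assumptions on $k$ in Lemma 4.*

*Proof.* Let the kink occur at $x_0$, on the hyperplane where $\ell(x)=a\cdot x-r_0$ vanishes. The two adjacent pieces agree on that hyperplane near $x_0$. So near $x_0$,
$$f=f_0+q\max(\ell,0),$$
with $f_0,q$ smooth and $q(x_0)\ne0$. The jump of $\nabla f$ across the hyperplane is $qa$.

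(i) Near $x_0$, the derivative $\partial_{b_1}\partial_{b_2}f$ equals $(a\cdot b_1)(a\cdot b_2)\,q\,\delta(\ell)$ plus a function that is smooth up to the hyperplane from each side. The first term is a nonzero singular measure, so the sum is nonzero. One more derivative gives $\prod_j(a\cdot b_j)\,q\,\delta'(\ell)$ plus a measure. The first term is not a measure, so this sum is also nonzero.

(ii) Each cell $R$ is defined by finitely many strict linear inequalities. Those with normal parallel to $a$ confine $r$ to an interval $I_R$. Write the others as $n_j\cdot y<c_j$. Apart from finitely many values of $r$, we have $k=\sum_R\mathbf 1_{I_R}k_R$, where
$$k_R(r)=\mathbb E\Big[\partial_if_R(ra+x'+Z')\prod_j\mathbf 1\{n_j\cdot(ra+x'+Z')<c_j\}\Big].$$
Each $n_j\cdot Z'$ has a bounded density. Changing $r$ by $\varepsilon$ therefore changes each indicator with probability $O(|\varepsilon|)$. Since $\partial_if_R$ is bounded and Lipschitz, so is $k_R$. Thus $k$ is bounded and piecewise Lipschitz, with finitely many jumps.

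Let $J(y')$ be the jump of $\partial_if$ at $r_0a+y'$. It is bounded and defined for almost every $y'\in a^\perp$. Near the projection of $x_0$, it equals $qa_i\ne0$. By dominated convergence, the jump of $k$ at $r_0$ is $\mathbb E\,J(x'+Z')$. This is continuous in $x'$, and it is not identically zero because Gaussian smoothing is injective. So it is nonzero on a nonempty open set. ∎

## C. Proof of Theorem 1

**(c) implies (b).** The vectors $Z_E$ and $Z_{E^\perp}$ are independent. So the two summands in (1) make independent contributions to each partial derivative at $x+\sigma Z$. The variance of their sum equals the variance of their difference. The term $\ell$ only adds a constant to each partial derivative.

**(b) implies (a).** This is immediate.

**(a) implies (c).** By Lemma 1(i), $T_f-T_h$ is real-analytic. The identity theorem, applied first in $\sigma$ and then in $x$, shows that it vanishes everywhere.

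Let $F=(f+h)/2$ and $G=(f-h)/2$. Summing (2) over $i$ gives
$$\nabla P_tF\cdot\nabla P_tG=P_t(\nabla F\cdot\nabla G)\qquad(t>0).$$
By the product rule,
$$L(P_tF\cdot P_tG)=-\nabla P_tF\cdot\nabla P_tG=-P_t(\nabla F\cdot\nabla G).$$
Applying $L$ again gives zero. Lemma 3 now yields $\operatorname{spec}F\perp\operatorname{spec}G$.

Let $E$ be the span of $\operatorname{spec}F$. Each $\partial_iF$ has spectrum in $E$, each $\partial_iG$ has spectrum in $E^\perp$, and all these functions are $o(|x|)$. Lemma 1(ii) gives
$$\partial_b\nabla F=0\quad(b\in E^\perp),\qquad\partial_a\nabla G=0\quad(a\in E).$$
So each such $\partial_bF$ and $\partial_aG$ is constant. Up to affine terms, $F$ is therefore a function of $x_E$ and $G$ is a function of $x_{E^\perp}$. Since $f=F+G$ and $h=F-G$, we obtain (1) after absorbing the affine part of $f$ into $A$ and $B$.

**The number of twins.** Join two points of $\operatorname{spec}f\setminus\{0\}$ by an edge when they are not orthogonal. Distinct components of this graph are orthogonal, so there are at most $d$ components.

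If (1) holds, then $\operatorname{spec}f\subset E\cup E^\perp$, and each component lies in $E$ or in $E^\perp$. Moreover, $\hat h=\hat f$ outside $E^\perp$ and $\hat h=-\hat f$ outside $E$. So one sign for each component determines $\hat h$ on $\mathbb R^d\setminus\{0\}$. Two twins with the same signs differ by a polynomial. That polynomial is admissible, hence affine. ∎

**Proof of Corollary 1.1.** By Theorem 1, (1) holds. Since $f$ is bounded, so are $A$ and $B$. Then $\ell=h-A+B$ is bounded, hence constant. So $\nabla h=Q\nabla f$, where $Qx=x_E-x_{E^\perp}$.

Now let $f$ be a softmax output of piecewise affine logits. We show that $A$ or $B$ is constant. Otherwise the set where both $\nabla A(x_E)\ne0$ and $\nabla B(x_{E^\perp})\ne0$ has positive measure. It therefore meets an open cell on which $f$ agrees with
$$g=\Big(\sum_ke^{\ell_k}\Big)^{-1},\qquad\ell_k\text{ affine}.$$
The function $g$ is positive, real-analytic and log-concave on all of $\mathbb R^d$.

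For $a\in E$ and $b\in E^\perp$, the derivative $\partial_a\partial_bg$ vanishes on the cell, hence everywhere. So $g=\tilde A(x_E)+\tilde B(x_{E^\perp})$ globally, with both summands nonconstant. For each $y\in E^\perp$, the function $\log(\tilde A+\tilde B(y))$ is concave and nonconstant on $E$, so it is unbounded below. Thus $\inf\tilde A+\tilde B(y)=0$ for every $y$. This makes $\tilde B$ constant, a contradiction. ∎

**Proof of Corollary 1.2.** Fix $x$ in the open set. On $\mathbb R^{2d}$ define
$$q(y,y')=\tfrac12|\nabla f(x+y)-\nabla f(x+y')|^2-\tfrac12|\nabla h(x+y)-\nabla h(x+y')|^2.$$
Let $m(r)$ be the average of $q(rv)$ over unit vectors $v\in\mathbb R^{2d}$. Since $q$ is bounded and real-analytic, so is $m$. If $Y$ is a standard Gaussian vector in $\mathbb R^{2d}$, then
$$T_f(x,\sigma)-T_h(x,\sigma)=\mathbb E\,q(\sigma Y)=\mathbb E\,m(\sigma|Y|).$$

Suppose $m\not\equiv0$. Then $m(r)/r^k\to c\ne0$ as $r\to0$, for some $k$. Boundedness gives $|m(r)|\le Cr^k$ for all $r\ge0$. By dominated convergence,
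$$\sigma^{-k}(T_f-T_h)(x,\sigma)\to c\,\mathbb E|Y|^k\ne0.$$
This contradicts the equality of the two series. Hence $m\equiv0$ for each such $x$, and condition (a) of Theorem 1 holds. ∎

**Proof of Corollary 1.3.** We first show that, for $\theta,\theta'$ in a bounded set,
$$\|\nabla f_\theta\|_\infty\le C,\qquad\int|\nabla f_\theta-\nabla f_{\theta'}|\,e^{-|y|}\,dy\le C|\theta-\theta'|.\tag{6}$$
By induction over the layers, each neuron $g_\theta$ has a uniformly bounded gradient and satisfies
$$|g_\theta(y)-g_{\theta'}(y)|\le C(1+|y|)|\theta-\theta'|.$$
For $C^2$ nonlinearities, the chain rule gives the same bound for $|\nabla g_\theta-\nabla g_{\theta'}|$, and (6) follows.

For piecewise affine nonlinearities, $g_\theta-g_{\theta'}$ has at most $M$ affine pieces on any line, where $M$ depends only on the architecture. Its variation on a unit segment is therefore at most $2M$ times its maximum modulus there. Apply this to segments parallel to the axes and sum over unit cubes. This gives (6) for the logits. The chain rule then handles a final softmax.

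Write $\omega=(\theta,\theta')$ and $e=(x,\sigma)$, and put $D(\omega,e)=T_{f_\theta}(e)-T_{f_{\theta'}}(e)$. Every $e$-derivative of the Gaussian kernel is $O(e^{-|y|})$, locally uniformly in $(x,\sigma)$. So (6) implies that every $\partial_e^\alpha D$ is locally Lipschitz in $(\omega,e)$.

Let $N=2p+1$. Call $(e_1,\dots,e_N)$ *bad* if there is $\omega$ with $D(\omega,\cdot)\not\equiv0$ and $D(\omega,e_j)=0$ for all $j$. By Theorem 1, it suffices to show that the bad tuples form a null set.

For a bad tuple, analyticity in $e$ provides multi-indices $\alpha_j$ and coordinates $k_j$ such that
$$\partial_e^{\alpha_j}D(\omega,e_j)=0,\qquad\partial_{k_j}\partial_e^{\alpha_j}D(\omega,e_j)\ne0\qquad(1\le j\le N).\tag{7}$$
There are countably many choices of these indices. Fix one, and let $\Gamma$ be the set of all $(\omega,e_1,\dots,e_N)$ satisfying (7).

In a small box around a point of $\Gamma$, the function $\partial_e^{\alpha_j}D(\omega,e_j)$ is Lipschitz, and its derivative in coordinate $k_j$ of $e_j$ is bounded away from zero. By the mean value theorem, on the part of $\Gamma$ in the box, that coordinate is a Lipschitz function of $\omega$ and the other $d$ coordinates of $e_j$.

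Thus $\Gamma$ is a countable union of Lipschitz images of subsets of $\mathbb R^{2p+Nd}$. Since $2p+Nd<N(d+1)$, its projection to the space of tuples is null. ∎

## D. Proof of Theorem 2

Twins have the same VarGrad by Theorem 1. For the converse, we may assume $\sigma=1$, after replacing $f(x)$ by $f(\sigma x)/\sigma$ and $h(x)$ by $h(\sigma x)/\sigma$. By analyticity, $V_f(\cdot,1)=V_h(\cdot,1)$ on all of $\mathbb R^d$. Equivalently, for every $i$,
$$(P_1\partial_if)^2-(P_1\partial_ih)^2=P_1\big((\partial_if)^2-(\partial_ih)^2\big).\tag{8}$$
As before, let $F=(f+h)/2$ and $G=(f-h)/2$.

**Step 1: one kink and one coordinate.** Let $a$ be a kink normal with $a_i\ne0$, and take $x'$ and $k$ from Lemma 5(ii). Define $\tilde k$ from $\partial_ih$, and $w$ from $(\partial_if)^2-(\partial_ih)^2$, by the same Gaussian average over $a^\perp$.

Restricted to the line $x'+\mathbb Ra$, equation (8) is the hypothesis of Lemma 4. Hence $P_1\partial_iF$ or $P_1\partial_iG$ is constant on that line. These lines fill a nonempty open set, on which
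$$(\partial_aP_1\partial_iF)\,(\partial_aP_1\partial_iG)=0.$$
Both factors are real-analytic on $\mathbb R^d$, so one of them vanishes identically. By injectivity of $P_1$,
$$\partial_a\partial_iF=0\qquad\text{or}\qquad\partial_a\partial_iG=0.\tag{9}$$

**Step 2: the alternative does not depend on the coordinate.** Suppose $\partial_a\partial_iF=0$ and $\partial_a\partial_jG=0$, with $a_ia_j\ne0$. Then $\partial_a\partial_i\partial_jf=0$, which contradicts Lemma 5(i).

So the same alternative in (9) holds for all $i$ with $a_i\ne0$. Multiplying by $a_i$ and summing gives $\partial_a^2F=0$ or $\partial_a^2G=0$. Now apply Lemma 1(ii) to all the bounded functions $\partial_jF$, or to all the $\partial_jG$. We obtain
$$\partial_a\nabla F=0\qquad\text{or}\qquad\partial_a\nabla G=0.$$

**Step 3: the two kinds of kink are orthogonal.** Let $N_+$ be the span of the kink normals $a$ with $\partial_a\nabla G=0$. Let $N_-$ be the span of the kink normals $b$ with $\partial_b\nabla F=0$. For such $a$ and $b$,
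$$\partial_a\partial_bf=\partial_a\partial_bF+\partial_a\partial_bG=0.$$
Lemma 5(i) gives $a\cdot b=0$. We therefore have an orthogonal decomposition
$$\mathbb R^d=N_+\oplus N_-\oplus N_0,\qquad x=x_++x_-+x_0,$$
where $N_0$ is the space orthogonal to all kink normals.

**Step 4: directions without kinks.** Let $a\in N_+$, $b\in N_-$ and $c\in N_0$. Condition (K) gives $\partial_c\nabla F=-\partial_c\nabla G$. Hence
$$\partial_a\partial_cF=-\partial_a\partial_cG=0,\qquad\partial_b\partial_cG=-\partial_b\partial_cF=0.$$
Write $\equiv$ for equality up to an affine term. Together with $\partial_b\nabla F=0$ and $\partial_a\nabla G=0$, these identities give
$$F\equiv A(x_+)+H(x_0),\qquad G\equiv B(x_-)+\tilde H(x_0)$$
for Lipschitz functions $A,B,H,\tilde H$. Condition (K) also gives $\tilde H\equiv-H$. Thus
$$f\equiv A(x_+)+B(x_-),\qquad h\equiv A(x_+)-B(x_-)+2H(x_0).$$

The three components of $Z$ are independent, so $V_h=V_f+4V_H$. Hence $V_H(\cdot,1)=0$. This means that $\nabla H$ is almost everywhere constant, so $H$ is affine. The scores $f$ and $h$ are therefore twins, with $E=N_+$.

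**Piecewise affine functions satisfy (K).** Let $f$ be continuous and piecewise affine, and let $c$ be orthogonal to all its kink normals. Continuity forces the jump of $\nabla f$ between two adjacent cells to be parallel to the normal of their common facet. So $\partial_cf$, which is constant on each cell, takes the same value on adjacent cells. Any two cells are joined by a chain of adjacent cells. Hence $\partial_cf$ is constant. ∎
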